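\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\lu}{\rightrightarrows}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (#2). }

\title[Optimal kernel regularity for derivative completion]{Optimal Kernel Regularity for Derivative Completion in Neural PDE Solvers}
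\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sums of $P$ translates of a kernel can converge in $H^m(\R)$ to sums of kernel
derivatives. Fern\'andez proved that adding these derivative sums gives a
weakly sequentially closed model, provided the kernel has $P-1$ additional
Sobolev derivatives. We show that the exact number required is
$\max\{\lfloor P/2\rfloor-2,0\}$, and that they are required only outside a
compact set. Below this threshold, even the closure of the model can fail to
contain a best approximation. In the plane we describe the closure for every
radial kernel, with no additional regularity, and for every kernel with
$\lfloor P/2\rfloor$ additional derivatives. In particular, completed Mat\'ern
and Wendland models in one and two dimensions attain their best loss at every
width.
\end{abstract}
\maketitle

\section{Introduction}

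A coercive PDE energy bounds the state computed by a neural solver, but it does
not bound the weights \cite{Zuazua}. In a model made of $P$ translates of a
kernel $K$, centres can merge while the weights diverge. The state then tends
to a combination of derivatives of $K$ that the model does not contain, and the
best loss need not be attained.

Fern\'andez \cite[Theorem~3.2]{Fernandez} determined these limits in
$H^m(\R)$. If $K\in H^{m+P-1}(\R)$, the closure of the model consists of the
derivative sums of total multiplicity at most $P$, and it is weakly
sequentially closed. This \emph{completion} therefore restores attainment.
The hypothesis, however, costs one derivative per feature. A kernel of finite
smoothness is covered for finitely many widths only: the cubic B-spline in
$H^1$, for instance, only for $P\le3$.

We determine how much regularity completion needs. On the line, the optimal
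replacement for $P-1$ is
\begin{equation}\label{eq:sigma}
\sigma_P:=\max\{\lfloor P/2\rfloor-2,\,0\}.
\end{equation}
The obstruction is a cancellation between two different collision sites. For
the usual kernels this cancellation cannot occur, and no condition links the
width to the smoothness.

\subsection{Contributions}
We prove the following.
\begin{itemize}[leftmargin=2.5em]
\item \textbf{Completion with fewer derivatives.}
On the line, exact completion and weak sequential closedness hold whenever
$K\in H^m(\R)$ is of class $H^{m+\sigma_P}$ outside a compact interval
(Theorem~\ref{thm:main}(a)). This covers every kernel if $P\le5$, and every
compactly supported or Mat\'ern kernel for all $P$.

\item \textbf{Optimality of the threshold.}
For each $P\ge6$ there is a positive definite kernel, lying in $H^{m+s}(\R)$ for
all $s<\sigma_P$, for which a quadratic Ritz energy has no minimizer even on the
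closure of the model (Theorem~\ref{thm:sharp}).

\item \textbf{All radial kernels in the plane.}
In $\R^2$, exact completion holds for every radial $K\in H^m$ and every $P$. For
nonradial kernels, $\lfloor P/2\rfloor$ additional derivatives suffice
(Theorem~\ref{thm:main}(b),(c)). This number is optimal to within two.
\end{itemize}

\subsection{Related work}
The closest results concern missing limits, derivative completion and the
coalescence of points in the plane.

\smallskip
\noindent\textbf{Nonclosedness and nonattainment.}
Networks of fixed size form nonclosed sets in Lebesgue and Sobolev norms
\cite{PRV,MKC}. The consequences for variational solvers are studied in
\cite{Zuazua,Fernandez}. In the nonattainment theorem
\cite[Theorem~3.3]{Fernandez}, the minimizer exists in the closure and is
missing from the original model. In Theorem~\ref{thm:sharp} it is missing from
the closure as well.

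\smallskip
\noindent\textbf{Derivative completion.}
Adjoining parameter derivatives is classical for $\gamma$-polynomials
\cite{deBoor,Braess} and was proposed for radial basis networks in \cite{GP}.
Splines with free knots are the classical case in which limited smoothness caps
the order of these derivatives \cite{Braess}. After \cite{Fernandez},
Fern\'andez and Zuazua treated the Gaussian kernel in $H^1(\R^d)$. They proved
weak sequential closedness of the closure in every dimension and described it
explicitly for $d=2$ \cite[Theorem~2.2 and Proposition~2.4]{FZ}. Their planar
argument bounds the Fourier multipliers of the approximants by $Ce^{C|\xi|}$,
so it relies on the rapid decay of the Gaussian's Fourier transform. Our
results include these two statements. We borrow the grouping of centres into
clusters from \cite{Fernandez,FZ}. The use of forward differences, and of the
dimension of a derivative space as a lower bound for the number of centres,
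follows \cite{FZ}. Measuring exponential sums by this dimension, and
controlling them through their differential equations, goes back to Kammler
\cite{Kammler}.

\smallskip
\noindent\textbf{Coalescing points in the plane.}
Limits of point evaluations in two variables are governed by pairs of commuting
matrices \cite{dBS}, and this is also the route taken in \cite{FZ}. Splitting
such a pair by adding to one matrix a small matrix that commutes with the other
is a classical device; see \cite{MT,dBS}. We choose the perturbation so that it
preserves a degree filtration. This gives polynomial bounds of the exact order
at all frequencies, as rough kernels require.

\section{Preliminaries}

We begin with the cancellation that determines \eqref{eq:sigma}, and then fix
the notation.

\subsection{A six-feature example}
On the line, consider the distribution
\[
u=(K''+K')-(K''-K')(\cdot+1).
\]
It has two blocks of multiplicity three, and $\widehat u=f\widehat K$ with
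\[
f(\xi)=i\xi\bigl[(i\xi+1)-(i\xi-1)e^{i\xi}\bigr].
\]
Each of the two terms of $f$ grows like $\xi^2$, but $f$ has a real zero near
every large multiple of $2\pi$. If $\widehat K$ is concentrated close enough to
these zeros, then $u\in H^m$ even when $K'\notin H^m$.

Replacing each derivative by a difference quotient of step $h$ gives a sum of
six translates, and it disturbs the cancellation. At the zeros of $f$ of size
about $1/h$, the new multiplier has size about $1/h$. One additional derivative
of $K$ absorbs this error. Lemma~\ref{lem:annulus} shows that no other placement
of six centres avoids it. This accounts for the value $\sigma_6=1$.

\subsection{Model classes}
Let $m\ge0$ and $d,P\ge1$ be integers. Let $H=H^m(\R^d)$ be the Sobolev space of
real-valued functions, with
\[
\|v\|_H^2=\int_{\R^d}\omega\,|\widehat v|^2\,d\xi,\qquad
\omega(\xi)=\sum_{|\alpha|\le m}\xi^{2\alpha},
\]
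where the Fourier transform is unitary. A \emph{kernel} is any nonzero $K\in H$.
The model and its completion are
\[
\cM_P=\Bigl\{\sum_{j=1}^Pw_jK(\cdot-b_j):w_j\in\R,\ b_j\in\R^d\Bigr\},
\qquad \cC_P=\overline{\cM_P}^{\,H}.
\]
For a polynomial $p$, let $\nu(p)$ be the dimension of the span of $p$ and all
its partial derivatives. If $p\ne0$, then $\nu(p)\ge\deg p+1$, with equality when
$d=1$. A \emph{derivative sum of budget $P$} is a distribution
\begin{equation}\label{eq:sum}
u=\sum_{q=1}^Qp_q(\partial)K(\cdot-b_q),\qquad\sum_{q=1}^Q\nu(p_q)\le P,
\end{equation}
with distinct $b_q\in\R^d$ and nonzero real polynomials $p_q$. We allow $Q=0$ and
set
\[
\cD_P:=\{u\in H:u\text{ is a derivative sum of budget }P\}.
\]
Only the whole sum is required to lie in $H$; the individual blocks need not.

\section{Main results: completion and its regularity threshold}

We state the completion theorem, its optimality, and what remains true in
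arbitrary dimension. The longer proofs are in Appendix~\ref{app}.

\subsection{Derivative completion holds for rough kernels}

\begin{theorem}[Exact completion]\label{thm:main}
Let $m\ge0$ and $P\ge1$ be integers, and let $0\ne K\in H^m(\R^d)$ be real-valued.
Assume one of the following:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $d=1$, and $K\in H^{m+\sigma_P}(\R\setminus I)$ for some compact interval $I$;
\item $d=2$, and $K$ is radial;
\item $d=2$, and $K\in H^{m+\lfloor P/2\rfloor}(\R^2)$.
\end{enumerate}
Then $\cC_P=\cD_P$, and this set is weakly sequentially closed in $H^m(\R^d)$.
\end{theorem}

If $d=1$ and $K\in H^{m+P-1}(\R)$, every sum \eqref{eq:sum} lies in $H$, and we
recover \cite[Theorem~3.2]{Fernandez}. The variational consequence
\cite[Corollary~3.1]{Fernandez} extends accordingly.

\begin{corollary}[Attainment]\label{cor:attain}
In the setting of Theorem~\ref{thm:main}, let $J:H\to\R$ be coercive and weakly
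lower semicontinuous. Then $J$ has a minimizer on $\cD_P$. If $J$ is also norm
continuous, then $\inf_{\cM_P}J=\min_{\cD_P}J$.
\end{corollary}

\begin{proof}
A minimizing sequence in $\cD_P$ is bounded, and a weak subsequential limit is a
minimizer in $\cD_P$. The last claim holds because $\cM_P$ is dense in $\cD_P$.
\end{proof}

For the kernels used in practice, the condition $u\in H$ is simply a bound on
the degrees.

\begin{corollary}[Standard kernels]\label{cor:standard}
Let $K$ be a kernel. Suppose that $d=2$ and $K$ is radial, or that $d=1$ and $K$
is of class $H^{m+P-1}$ outside a compact interval. Put
$\kappa=\sup\{k\in\mathbb N_0:K\in H^{m+k}(\R^d)\}$. Then $\cC_P$ consists exactly of
the sums \eqref{eq:sum} with $\deg p_q\le\kappa$ for all $q$. In particular, if
$K\notin H^{m+1}$, then $\cM_P$ itself is weakly sequentially closed.
\end{corollary}

This applies, for every $P$, to B-splines on the line and to Wendland and
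Mat\'ern kernels for $d\le2$, as soon as they belong to $H$. For the Mat\'ern
kernel $\widehat K=(1+|\xi|^2)^{-\alpha-d/2}$, the admissible degrees are the
integers $k\ge0$ with $m+k<2\alpha+d/2$.

\subsection{Below the threshold, the closure can miss the best approximation}

\begin{theorem}[Failure of completion]\label{thm:sharp}
Let $m\ge0$, $d\ge1$ and $P\ge6$. There is a real, even, real-analytic kernel
$K$ on $\R^d$ with $\widehat K>0$ such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $K\in H^{m+s}(\R^d)$ for every real $s<\sigma_P$.
\item Some sequence in $\cM_P$ converges weakly to an element of
$\cD_P\setminus\cC_P$. Thus $\cC_P$ is not weakly sequentially closed.
\item If $d=1$, there is $u^\ast\in H$ such that
$J(u)=\frac12\|u-u^\ast\|_H^2$ has no minimizer on $\cC_P$.
\end{enumerate}
\end{theorem}

For $m=1$, the functional in (iii) is, up to a constant, the Ritz energy of the
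operator $-\partial^2+1$ with exact solution $u^\ast$. The kernel is smooth. What it
lacks is square integrability of high derivatives at infinity, in agreement
with Theorem~\ref{thm:main}(a). Together, the two theorems settle the question
of Sobolev regularity on the line, including the endpoint.

\begin{corollary}[The exact threshold]
Let $d=1$, $m\ge0$, $P\ge1$, and let $s\ge0$ be real. Each of the following
statements holds for all kernels $K\in H^{m+s}(\R)$ if and only if $s\ge\sigma_P$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\cC_P=\cD_P$;
\item $\cC_P$ is weakly sequentially closed;
\item every element of $H$ has a best approximation in $\cC_P$.
\end{enumerate}
In particular, they hold for every kernel in $H^m(\R)$ if and only if $P\le5$.
\end{corollary}

\subsection{Weak limits are derivative sums in every dimension}

One inclusion in Theorem~\ref{thm:main} needs no hypothesis on $K$ or $d$.

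\begin{proposition}[Arbitrary dimension]\label{prop:alld}
For every $d\ge1$ and every kernel $K$, the set $\cD_P$ is weakly sequentially
closed and contains $\cC_P$. If $K\in H^{m+P-1}(\R^d)$, then $\cC_P$ is also weakly
sequentially closed.
\end{proposition}

The equality $\cC_P=\cD_P$ cannot hold in all dimensions. It fails for the Gaussian
with $d=8$ and $P=18$ \cite[Remark~2.2]{FZ}.

\section{Discussion and perspectives}

On the line, local singularities of the kernel do not obstruct completion. They
only restrict which derivatives occur. Completion can fail when two blocks of
the same top degree cancel on the spectrum of the kernel. Two such blocks must
share the budget, which explains the factor $1/2$ in \eqref{eq:sigma}. A
minimizing sequence can then lose a fixed amount of energy to frequencies of the
order of the inverse collision distance.

Two questions are left open.
\begin{itemize}[leftmargin=2.5em]
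\item \textbf{Nonradial planar kernels.}
The optimal number of additional derivatives lies between $\sigma_P$ and
$\lfloor P/2\rfloor$. We do not know its value.
\item \textbf{Radial kernels in higher dimensions.}
We do not know whether $\cC_P$ is weakly sequentially closed for every radial
kernel when $d\ge3$.
\end{itemize}

\appendix
\section{Proofs of the main results}\label{app}

\subsection{Symbols and weak limits}

We write $\jb\xi=(1+|\xi|^2)^{1/2}$. A \emph{symbol} is a function
\[
f(\xi)=\sum_{q=1}^Qp_q(i\xi)\,e^{i\lambda_q\cdot\xi}
\]
with distinct \emph{nodes} $\lambda_q\in\R^d$ and nonzero complex polynomials
$p_q$. The summands are its \emph{blocks}. The representation is unique, and by
analyticity a symbol is determined by its values on any set of positive
Lebesgue measure. Put $N(f)=\sum_q\nu(p_q)$. The \emph{node list} of $f$ contains
$\lambda_q$ exactly $\nu(p_q)$ times. The \emph{order} of $f$ is $\max_q\deg p_q$. We
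call $f$ \emph{ordinary} if all $p_q$ are constant. A function is
\emph{Hermitian} if $f(-\xi)=\overline{f(\xi)}$ on $\R^d$; for a symbol this
means that all $p_q$ are real. The notation $f_n\lu f$ stands for locally
uniform convergence on $\mathbb C^d$, which implies convergence of all
derivatives.

We use three elementary facts.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=*]
\item The span of $f$ and its derivatives equals the span of its real
translates. It contains each block of $f$ and has dimension $N(f)$, because the
blocks lie in different joint generalized eigenspaces of
$\partial_1,\dots,\partial_d$.
\item If symbols satisfy $f_n\lu f$, then $N(f)\le\liminf N(f_n)$. This follows
from (F1), since linear independence of finitely many derivatives is an open
condition.
\item If $\lambda_1,\dots,\lambda_N$ is the node list, then
$\prod_{j=1}^N(e\cdot\nabla-ie\cdot\lambda_j)f=0$ for each $e\in\R^d$. In particular,
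when $d=1$, a nonzero symbol has a zero of multiplicity at most $N(f)-1$ at the
origin.
\end{enumerate}

Let $\mu$ be a nonzero, finite, absolutely continuous measure on $\R^d$, and
write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Let $\cS_n(\mu)$ be the closure in
$L^2(\mu)$ of the ordinary Hermitian symbols with $N\le n$. These sets are
invariant under multiplication by $e^{i\lambda\cdot\xi}$ for $\lambda\in\R^d$, and
$\cS_n+\cS_{n'}\subset\cS_{n+n'}$.

The \emph{spectral measure} of a kernel is $d\mu=\omega|\widehat K|^2d\xi$. The
relation $\widehat u=f\widehat K$ is an isometry from the Hermitian functions
in $L^2(\mu)$ onto a closed subspace of $H$. With $\lambda_q=-b_q$, it identifies
\[
\cC_P\ \text{with}\ \cS_P(\mu),\qquad
\cD_P\ \text{with}\ \{f\in L^2(\mu):f\text{ a Hermitian symbol},\ N(f)\le P\}.
\]
Moreover, $K\in H^{m+s}$ if and only if $\jb\xi^s\in L^2(\mu)$.

\begin{lemma}[Bounded nodes]\label{lem:compact}
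Consider symbols with $N(f)\le P$ whose nodes lie in a fixed ball, and put
$[f]=\max\{|\partial^\alpha f(0)|:\alpha\in\{0,\dots,P-1\}^d\}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $|f(\xi)|\le C[f]\jb\xi^{P-1}$ on $\R^d$, with $C$ independent of $f$.
\item If $[f_n]$ is bounded, then along a subsequence the node lists have a fixed
length and converge, and $f_n\lu f$ for some symbol $f$. When $d=1$, the node list
of $f$ is a sublist of the limiting list.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\lambda_1,\dots,\lambda_N$ be the node list and let $e$ be a unit vector. Set
$y_0(t)=f(te)$ and $y_j=y_{j-1}'-i(e\cdot\lambda_j)y_{j-1}$. Then $y_N=0$ by (F3), and
$|y_j(0)|\le C[f]$. Since the nodes are real,
$|y_{j-1}(t)|\le|y_{j-1}(0)|+\int_0^t|y_j|$ for $t\ge0$. Downward induction on $j$
gives the bound.

(ii) Choose a subsequence along which $N(f_n)=N$ is constant, and the node lists
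and the derivatives defining $[f_n]$ converge. Applying (F3) in each coordinate
direction gives
\[
f_n(\xi)=\sum_{\alpha\in\{0,\dots,N-1\}^d}\partial^\alpha f_n(0)
\prod_{l=1}^d\phi_{n,l,\alpha_l}(\xi_l).
\]
Here $\phi_{n,l,j}$ solves the equation of order $N$ for the $l$th direction, with
the $j$th unit vector as initial data. The coefficients of these equations
converge. Their solutions therefore converge locally uniformly on $\mathbb C$ to
solutions of the limiting equations, whose characteristic roots are purely
imaginary. Both claims follow.
\end{proof}

\begin{lemma}[Weak limits]\label{lem:weak}
Let $\mu$ be nonzero, finite and absolutely continuous, and let symbols $f_n$ with
$N(f_n)\le P$ converge weakly in $L^2(\mu)$. Then the limit is a symbol $f$ with
$N(f)\le P$. Along a subsequence, there are sums $\tilde f_n$ of some of the blocks
of $f_n$, with uniformly bounded nodes, such that $\tilde f_n\lu f$. In
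particular, $f$ is Hermitian if all $f_n$ are.

If $d=1$ and $N(f)=P$, then $f_n\lu f$ along the whole sequence, $N(f_n)=P$
eventually, and the increasingly ordered node lists converge to that of $f$.
\end{lemma}

\begin{proof}
\step1{Clusters}
Pass to a subsequence along which the number of blocks is constant, and every
node and every difference of nodes either converges or tends to infinity in
norm. Group the nodes that stay at bounded distance, and pick a node $c_{A,n}$
in each group $A$. Then
\[
f_n=\sum_Ae^{ic_{A,n}\cdot\xi}g_{A,n},
\]
where the $g_{A,n}$ have bounded nodes and $|c_{A,n}-c_{A',n}|\to\infty$ for
$A\ne A'$.

\step2{Bounds for each cluster}
Suppose that $t_n=\max_A[g_{A,n}]\to\infty$ along a subsequence. By
Lemma~\ref{lem:compact} we may assume $g_{A,n}/t_n\lu g_A$, where some $g_A$ is
nonzero. Take a ball $B$ with $\mu(B)>0$. The Riemann--Lebesgue lemma removes the
cross terms in the limit, so
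\[
t_n^{-2}\int_B|f_n|^2\,d\mu\longrightarrow\sum_A\int_B|g_A|^2\,d\mu>0.
\]
This contradicts the boundedness of $\|f_n\|_\mu$. Hence $t_n$ is bounded, and we
may assume that each $g_{A,n}$ converges locally uniformly to a symbol.

\step3{The limit}
At most one group has bounded $c_{A,n}$. Let $\tilde f_n$ be its contribution, or
zero if there is no such group. Then $\tilde f_n\lu f$ for a symbol $f$, and
$N(f)\le P$ by (F2). By the Riemann--Lebesgue lemma, the other contributions tend
to zero when tested against a compactly supported element of $L^2(\mu)$. So $f$
is the weak limit.

If $N(f)=P$, then (F2) gives $N(\tilde f_n)=P$ eventually, whence
$\tilde f_n=f_n$. For $d=1$, Lemma~\ref{lem:compact}(ii) identifies the limit of
the node lists. The argument can be started from any subsequence, so these
conclusions hold for the whole sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alld}]
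By Lemma~\ref{lem:weak}, $\cD_P$ is weakly sequentially closed. It contains
$\cM_P$, and hence $\cC_P$. Now let $\jb\xi^{P-1}\in L^2(\mu)$, and let $f$ be the
weak limit of a sequence in $\cS_P(\mu)$. Moving the $n$th term by at most $1/n$,
we may take it to be an ordinary Hermitian symbol with $N\le P$. The
$\tilde f_n$ of Lemma~\ref{lem:weak} are then of the same kind, and
$|\tilde f_n|\le C\jb\xi^{P-1}$ by Lemma~\ref{lem:compact}(i). Dominated convergence
gives $f\in\cS_P(\mu)$.
\end{proof}

To prove Theorem~\ref{thm:main}, it remains to show that every Hermitian symbol
$f\in L^2(\mu)$ with $N(f)\le P$ lies in $\cS_P(\mu)$, where $\mu$ is the spectral
measure.

\subsection{Completion on the line}

Let $d=1$, and let $f$ be a Hermitian symbol of order $r\ge1$. Collecting powers of
$i\xi$, write $f=\sum_{j=0}^r(i\xi)^jT_j$. The $T_j$ are ordinary symbols, hence
bounded on $\R$, and $T_r\ne0$. Therefore
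\begin{equation}\label{eq:top}
|\xi|^r|T_r(\xi)|\le|f(\xi)|+C\jb\xi^{r-1}.
\end{equation}

\begin{lemma}[Local singularities do not cancel]\label{lem:march}
Suppose that the kernel $K$ lies in $H^{m+s}(\R\setminus I)$, where $s\ge0$ is an
integer and $I$ is a compact interval. If a Hermitian symbol of order $r$ belongs
to $L^2(\mu)$, then $K\in H^{m+\min\{r,s\}}(\R)$.
\end{lemma}

\begin{proof}
Use a cutoff to write $K=K_0+K_1$, with $K_0$ compactly supported and
$K_1\in H^{m+s}(\R)$. Assume inductively that $K\in H^{m+k}$, where
$0\le k<\min\{r,s\}$. For $|\xi|\ge1$, \eqref{eq:top} gives
$|\xi|^{k+1}|T_r|\le|f|+C\jb\xi^k$, and the right side lies in $L^2(\mu)$. Write
$T_r=\sum_qc_qe^{i\lambda_q\xi}$ with all $c_q\ne0$ and $\lambda_1$ the largest node.
Then $\sum_qc_qK(\cdot+\lambda_q)\in H^{m+k+1}$. Since $k+1\le s$, also
$G:=\sum_qc_qK_0(\cdot+\lambda_q)\in H^{m+k+1}$. We have
\[
c_1K_0(x)=G(x-\lambda_1)-\sum_{q\ne1}c_qK_0\bigl(x-(\lambda_1-\lambda_q)\bigr).
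\]
Fix $a>0$ with $a\le\lambda_1-\lambda_q$ for all $q\ne1$. The identity shows that if
$K_0$ is of class $H^{m+k+1}$ on $(-\infty,t)$, then it is so on $(-\infty,t+a)$.
Starting to the left of the support and iterating gives $K_0\in H^{m+k+1}(\R)$.
Hence $K\in H^{m+k+1}(\R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Let $f\in L^2(\mu)$ be a Hermitian symbol of order $r$ with $N(f)\le P$. We may
assume $r\ge1$.

\step1{An integrable majorant}
We claim that $\jb\xi^{r-1}\in L^2(\mu)$. If only one block has degree $r$, then
$|T_r|$ is a positive constant, and \eqref{eq:top} gives
$\jb\xi^r\le C(1+|f|)$. Otherwise $2(r+1)\le P$, so $r-1\le\sigma_P$, and the claim
follows from Lemma~\ref{lem:march}.

\step2{A common step for all blocks}
For $h>0$ put $z_h=(e^{ih\xi}-1)/h$ and
\begin{equation}\label{eq:fh}
f_h=\sum_qp_q(z_h)e^{i\lambda_q\xi}=\sum_{j=0}^rz_h^jT_j.
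\end{equation}
The first expression shows that $f_h$ is ordinary and Hermitian, with
$N(f_h)\le P$. The second, with $|z_h|\le|\xi|$ and \eqref{eq:top}, gives
\[
|f_h|\le|\xi|^r|T_r|+C\jb\xi^{r-1}\le|f|+C'\jb\xi^{r-1}.
\]
Since $f_h\to f$ pointwise as $h\to0$, dominated convergence gives
$f\in\cS_P(\mu)$.
\end{proof}

\subsection{Completion in the plane}

Let $d=2$. For $\beta\ge1$, give the monomial $z_1^jz_2^l$ the weight $j+\beta l$, and
let $\deg_\beta p$ be the largest weight of a monomial occurring in $p$. Put
\[
W_\beta(\xi)=1+|\xi_1|+|\xi_2|^{1/\beta}.
\]

\begin{lemma}[Splitting with controlled growth]\label{lem:split}
Let $p$ be a real polynomial containing the monomial $z_1^k$, where $k\ge1$, and
assume $\deg_\beta p=k$. There are Hermitian symbols $f_\varepsilon$, $0<\varepsilon\le1$,
such that $f_\varepsilon(\xi)\to p(i\xi)$ pointwise as $\varepsilon\to0$, and
$|f_\varepsilon|\le CW_\beta^k$ on $\R^2$ with $C$ independent of $\varepsilon$. They have
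the following form.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\nu(p)=k+1$, then $f_\varepsilon$ is ordinary and $N(f_\varepsilon)\le k+1$.
\item If $\nu(p)>k+1$, then $f_\varepsilon=p_0(i\xi)+p_1(i\xi)e^{i\varepsilon\xi_2}$, for real
polynomials $p_0,p_1$ depending on $\varepsilon$ and possibly zero, with
\[
\nu(p_0)\le\nu(p)-k-1,\qquad\nu(p_1)\le k+1,\qquad
\deg_\beta p_0,\ \deg_\beta p_1\le k.
\]
Moreover, $f_\varepsilon(\xi_1,0)=p(i\xi_1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the real span of $p$ and its derivatives, and let $X,Y$ be the
operators $\partial_1,\partial_2$ on $V$. Set $V_t=\{v\in V:\deg_\beta v\le t\}$. Then
$V_k=V$, $V_t=\{0\}$ for $t<0$, $XV_t\subset V_{t-1}$ and $YV_t\subset V_{t-\beta}$.
For $0\le j\le k$ we have $\deg_\beta X^jp=k-j$, so these $k+1$ vectors are
independent. Also $X^{k+1}=0$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
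p(i\xi)=\bigl(e^{i\xi_1X+i\xi_2Y}p\bigr)(0).
\end{equation}

\step1{Nodes on a curve}
Suppose $\nu(p)=k+1$. The $X^jp$ then form a basis, so $Yp=g(X)p$ for a real
polynomial $g(t)=\sum_{l\le k}g_lt^l$. As $Y$ commutes with $X$, we get $Y=g(X)$.
Since $Yp\in V_{k-\beta}$, we have $g_l=0$ for $l<\beta$. Put
$\psi(t)=\exp(i\xi_1t+i\xi_2g(t))$. Then \eqref{eq:taylor} reads
$p(i\xi)=\sum_{j\le k}c_j\psi^{(j)}(0)$, with real $c_j=(X^jp)(0)/j!$. Define
\[
f_\varepsilon(\xi)=\sum_{j=0}^kc_j\,\varepsilon^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl
\psi(l\varepsilon).
\]
This is an ordinary Hermitian symbol with nodes among $(l\varepsilon,g(l\varepsilon))$,
$0\le l\le k$, and it converges pointwise to $p(i\xi)$.

Write $W=W_\beta(\xi)$. If $\varepsilon W\ge1$, then
$|f_\varepsilon(\xi)|\le C\varepsilon^{-k}\le CW^k$. Let $\varepsilon W<1$. We have $|\xi_1|\le W$,
and $|\xi_2|\le W^l$ for $l\ge\beta$. So the phase of $\tau\mapsto\psi(\tau/W)$ is a
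real polynomial whose coefficients are bounded independently of $\xi$. Hence
$|\psi^{(j)}|\le CW^j$ on $[0,k/W]$ for $j\le k$. The $j$th difference quotient is an
average of $\psi^{(j)}$ over $[0,j\varepsilon]$, so again $|f_\varepsilon(\xi)|\le CW^k$. This
proves (i).

\step2{A projection preserving the filtration}
Suppose $\nu(p)>k+1$. Choose a real linear functional $\Lambda$ on $V$ with
$\Lambda(X^kp)=1$ and $\Lambda(X^jp)=0$ for $j<k$. Define
\[
Ev=\sum_{j=0}^k\Lambda(X^{k-j}v)\,X^jp .
\]
Then $EX^jp=X^jp$, so $E$ is a projection of rank $k+1$. Shifting the index and
using $X^{k+1}=0$ gives $EX=XE$. If $v\in V_t$, the $j$th term vanishes unless
$k-j\le t$, in which case $X^jp\in V_t$. Thus $EV_t\subset V_t$. Set
\[
Y_\varepsilon=Y+\varepsilon E,\qquad
f_\varepsilon(\xi)=\bigl(e^{i\xi_1X+i\xi_2Y_\varepsilon}p\bigr)(0).
\]
By \eqref{eq:taylor}, $f_\varepsilon(\xi)\to p(i\xi)$ and
$f_\varepsilon(\xi_1,0)=p(i\xi_1,0)$.

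\step3{The uniform bound}
Put $G=i\varepsilon\xi_2E$ and $Z=i\xi_1X+i\xi_2Y$. Iterating Duhamel's formula gives
\[
e^{G+Z}=e^G+\sum_{n\ge1}\int_{0\le t_1\le\dots\le t_n\le1}
e^{(1-t_n)G}Ze^{(t_n-t_{n-1})G}\cdots Ze^{t_1G}\,dt .
\]
The operators $e^{tG}=\mathrm{Id}-E+e^{it\varepsilon\xi_2}E$ are uniformly bounded and
preserve the complexification of each $V_t$. Expand each factor $Z$. A product
containing $j$ factors $X$ and $l$ factors $Y$ maps $V$ into the complexification
of $V_{k-j-\beta l}$, so it vanishes unless $j+\beta l\le k$. Consequently,
\[
|f_\varepsilon(\xi)|\le C\sum_{j+\beta l\le k}|\xi_1|^j|\xi_2|^l\le C'W_\beta(\xi)^k .
\]

\step4{The two blocks}
The operator $Y$ acts as zero on the successive quotients of the filtration, so
$Y_\varepsilon$ has the same characteristic polynomial as $\varepsilon E$. Its generalized
eigenspaces $V^0$ and $V^1$, for the eigenvalues $0$ and $\varepsilon$, therefore have
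dimensions $\nu(p)-k-1$ and $k+1$. They are invariant under $X$, which commutes with
$Y_\varepsilon$. Write $p=v_0+v_1$ with $v_a\in V^a$. On $V^a$, the operators $X$ and
$Y_\varepsilon-a\varepsilon$ are commuting and nilpotent. Hence
\[
p_a(z)=\bigl(e^{z_1X+z_2(Y_\varepsilon-a\varepsilon)}v_a\bigr)(0),\qquad a=0,1,
\]
are real polynomials, and $f_\varepsilon=p_0(i\xi)+p_1(i\xi)e^{i\varepsilon\xi_2}$. Every
derivative of $p_a$ is given by the same formula with another vector of $V^a$ in
place of $v_a$. Thus $\nu(p_a)\le\dim V^a$.

Finally, the functions that are $O(W_\beta^k)$ form a translation-invariant vector
space. By (F1), it contains both blocks of $f_\varepsilon$. So
$p_a(it\xi_1,it^\beta\xi_2)=O(t^k)$ as $t\to\infty$ for each $\xi\in\R^2$, which
forces $\deg_\beta p_a\le k$.
\end{proof}

\begin{lemma}[Blocks of admissible order]\label{lem:order}
Let $s\ge0$ be an integer and suppose $\jb\xi^s\in L^2(\mu)$. Then every Hermitian
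symbol $f$ on $\R^2$ of order at most $s$ belongs to $\cS_{N(f)}(\mu)$.
\end{lemma}

\begin{proof}
It suffices to treat $f=p(i\xi)$. We use induction on $\nu(p)$, simultaneously for
all such $\mu$. Constants are trivial, so let $1\le k=\deg p\le s$. Rotate the
coordinates, and $\mu$ with them, so that $p$ contains $z_1^k$. Apply
Lemma~\ref{lem:split} with $\beta=1$. By dominated convergence, $f_\varepsilon\to f$ in
$L^2(\mu)$, which settles case (i). In case (ii), $p_0$ and $p_1$ have degree at
most $s$, both $\nu(p_0)$ and $\nu(p_1)$ are smaller than $\nu(p)$, and their sum is
at most $\nu(p)$. By induction $f_\varepsilon\in\cS_{\nu(p)}(\mu)$, and this set is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)} and
Corollary~\ref{cor:standard}]
Let $K$ be radial, and let $f\in L^2(\mu)$ be a nonzero Hermitian symbol of order
$k$. Denote by $p_q^{[k]}$ the homogeneous part of degree $k$ of $p_q$. For
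$\lambda\ne0$, the image of arc length on the unit circle under
$\theta\mapsto\lambda\cdot\theta$ is absolutely continuous. The Riemann--Lebesgue lemma
therefore gives
\[
\lim_{R\to\infty}R^{-2k}\int_{|\theta|=1}|f(R\theta)|^2\,d\theta
=\sum_q\int_{|\theta|=1}|p_q^{[k]}(\theta)|^2\,d\theta>0 .
\]
The density of $\mu$ is comparable to the radial function
$\jb\xi^{2m}|\widehat K|^2$. Integration in polar coordinates shows that
$\jb\xi^k\in L^2(\mu)$. Lemma~\ref{lem:order} now gives $f\in\cS_{N(f)}(\mu)$, which
proves (b).

We have also shown that a symbol $f$ as above has order at most $\kappa$. In the
one-dimensional case of Corollary~\ref{cor:standard}, the same follows from
Lemma~\ref{lem:march}, because $N(f)\le P$ limits the order to $P-1$. Conversely,
every symbol of order at most $\kappa$ is in $L^2(\mu)$. The corollary thus follows
from (a) and (b).
\end{proof}

For nonradial kernels we need the shape of a block whose degree exceeds half
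of its multiplicity.

\begin{lemma}[Blocks of high degree]\label{lem:shape}
Let $p$ be a real polynomial in two variables, of degree $k\ge1$, with
$\nu:=\nu(p)<2k$. Put $\beta=2k/(\nu-1)$. After a rotation, $p$ contains $z_1^k$ and
$\deg_\beta p=k$.
\end{lemma}

\begin{proof}
For any positive weights of the two variables, the part of $p$ of highest weight
is a limit of rescalings of $p$. By (F2), its derivative space has dimension at
most $\nu$.

\step1{The leading form}
Let $q$ be the homogeneous part of degree $k$. Since $\nu(q)<2k$, there is $j$ with
$1\le j\le k-1$ such that the derivatives of $q$ of order $j$ span only a line.
Take a nonzero derivative $\tilde q$ of $q$ of order $j-1$. Its two partial
derivatives are dependent and span this line. So $\partial_e\tilde q=0$ for some unit
vector $e$, and $\partial_e$ annihilates the line. All derivatives of order $j$ of
$\partial_eq$ therefore vanish. Since $\partial_eq$ is homogeneous of degree
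$k-1\ge j$, it is zero. After a rotation, $q=cz_1^k$ with $c\ne0$.

\step2{The weighted leading form}
We may assume that $p$ depends on $z_2$. Let $\beta_\ast$ be the minimum of
$(k-j)/l$ over the monomials $z_1^jz_2^l$ of $p$ with $l\ge1$. Step~1 gives
$\beta_\ast>1$, and we must show $\beta_\ast\ge\beta$. Since $\nu\ge k+1$, we have
$\beta\le2$, so we may assume $\beta_\ast<2$. Write $\beta_\ast=b/a$ in lowest terms;
then $2\le a<b$.

Let $p_\ast$ be the sum of the terms of $p$ with $aj+bl=ak$. It contains $z_1^k$ and
a monomial $z_1^jz_2^l$ with $l\ge1$, which we now fix. Note that $a$ divides $l$. If
$z_1^{j'}z_2^{l'}$ divides one of these two monomials, then
$\partial_1^{j'}\partial_2^{l'}p_\ast$ is nonzero, and it is homogeneous of degree
$ak-aj'-bl'$ for the weights $(a,b)$. Hence $\nu(p_\ast)$ is at least the number of
distinct values of $aj'+bl'$ over such divisors.

The divisors of $z_1^k$ give $k+1$ multiples of $a$. For each $n=1,\dots,a-1$, the
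exponent pairs
\[
(0,n),\ (0,n+a),\ \dots,\ (0,n+l-a),\ (1,n+l-a),\ \dots,\ (j,n+l-a)
\]
give $l/a+j$ distinct values congruent to $bn$ modulo $a$. These $a-1$ residues
are nonzero and distinct. Using $k=j+bl/a$, we obtain
\[
\nu-1\ge k+(a-1)\Bigl(j+\frac la\Bigr)=aj+\frac{a+b-1}{a}\,l
\ge2(j+l)\ge\frac{2k}{\beta_\ast}.
\]
This is the inequality $\beta_\ast\ge\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
Put $s=\lfloor P/2\rfloor$, so that $\jb\xi^s\in L^2(\mu)$. Let $f\in L^2(\mu)$ be a
Hermitian symbol of order $k$ with $N(f)\le P$. By Lemma~\ref{lem:order} we may assume
$k\ge s+1$.

\step1{Reduction to one block}
Fix a block of degree $k$. The others have total multiplicity at most
$P-k-1<s$, so Lemma~\ref{lem:order} applies to them. After subtracting them, it
remains to show that $p(i\xi)\in\cS_\nu(\mu)$, where $p(i\xi)\in L^2(\mu)$, $\deg p=k$
and $\nu=\nu(p)\le P<2k$.

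\step2{An integrable majorant}
Rotate as in Lemma~\ref{lem:shape}, and note that $k/\beta=(\nu-1)/2\le s$. Each
monomial $z_1^jz_2^l$ of $p$ other than $z_1^k$ has $j<k$ and $l\le(k-j)/\beta$.
Young's inequality gives
$|\xi_1|^j|\xi_2|^l\le\eta|\xi_1|^k+C_\eta\jb{\xi_2}^{k/\beta}$ for every $\eta>0$.
Taking $\eta$ small, we find
\[
W_\beta(\xi)^k\le C\bigl(|p(i\xi)|+\jb\xi^s\bigr),\qquad\text{so }
W_\beta^k\in L^2(\mu).
\]

\step3{Splitting}
The symbols $f_\varepsilon$ of Lemma~\ref{lem:split} now converge to $p(i\xi)$ in
$L^2(\mu)$. If $\nu=k+1$, we are done. Otherwise $\nu(p_0)\le\nu-k-1<s$, so
$\deg p_0<s$, and $p_0(i\xi)\in\cS_{\nu-k-1}(\mu)$ by Lemma~\ref{lem:order}. The
identity $f_\varepsilon(\xi_1,0)=p(i\xi_1,0)$ then shows that $p_1$ contains $z_1^k$.
Hence $\deg_\beta p_1=k$ and $\nu(p_1)=k+1$. Lemma~\ref{lem:split}(i), applied to
$p_1$, and Step~2 give $p_1(i\xi)\in\cS_{k+1}(\mu)$. Thus $f_\varepsilon\in\cS_\nu(\mu)$, and
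we let $\varepsilon\to0$.
\end{proof}

\subsection{Failure below the threshold}

Until the last step of this subsection, $d=1$. Fix $P\ge6$, and put
$\sigma=\sigma_P\ge1$, $r=\sigma+1$ and $\epsilon_P=P-2(r+1)\in\{0,1\}$. Define
\[
\chi(\xi)=(i\xi+1)-(i\xi-1)e^{i\xi},\qquad
f(\xi)=(i\xi)^\sigma\chi(\xi)+\epsilon_Pe^{2i\xi}.
\]
Then $f$ is a Hermitian symbol with $N(f)=P$.

\subsubsection{The measure}
For each integer $k\ge1$, the intermediate value theorem gives
$\xi_k\in(2\pi k-1,2\pi k)$ with $\xi_k+2\arctan(1/\xi_k)=2\pi k$. Since
$(i\xi+1)/(i\xi-1)=e^{-2i\arctan(1/\xi)}$ for $\xi>0$, we have $\chi(\xi_k)=0$. Put
$\delta_k=e^{-k^2}$ and $I_k=[\xi_k-\delta_k,\xi_k+\delta_k]$, and let
\[
d\gamma=e^{-\xi^2}d\xi,\qquad
d\mu_1=\sum_{k\ge1}\frac{k^{-2\sigma-1}}{2\delta_k}
\bigl(\mathbf 1_{I_k}+\mathbf 1_{-I_k}\bigr)\,d\xi .
\]
Then $\jb\xi^s\in L^2(\mu_1)$ if and only if $s<\sigma$. On $I_k$ we have
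$|\chi|\le Ck\delta_k$. Hence $f$ is bounded on the support of $\mu_1$, and
\begin{equation}\label{eq:phase}
e^{i\xi}=\frac{i\xi+1-\chi(\xi)}{i\xi-1}=1+\frac2{i\xi}+O(\xi^{-2})
\qquad\text{on }\textstyle\bigcup_kI_k .
\end{equation}
For $0<h\le1$, the ordinary symbols \eqref{eq:fh} associated with $f$ are
\[
f_h=z_h^\sigma\bigl[\chi+(z_h-i\xi)(1-e^{i\xi})\bigr]+\epsilon_Pe^{2i\xi}.
\]
We have $|z_h|\le\min\{|\xi|,2/h\}$ and $|z_h-i\xi|\le\min\{h\xi^2,2|\xi|\}$. With
\eqref{eq:phase}, this gives
$|f_h|\le C+C\min\{k,1/h\}^\sigma\min\{hk,1\}$ on $\pm I_k$. Therefore
\[
\|f_h\|_{\mu_1}^2\le C+Ch^2\sum_{k\le1/h}k
+Ch^{-2\sigma}\sum_{k>1/h}k^{-2\sigma-1}\le C'.
\]
By this bound and dominated convergence,
\begin{equation}\label{eq:bounded}
C_1:=\sup_{0<h\le1}\|f_h-f\|_{\mu_1}^2<\infty,\qquad
\lim_{h\to0}\|f_h-f\|_\gamma=0 .
\end{equation}

\subsubsection{Energy at the collision frequency}
For $\rho>0$, let $U$ be the set of all symbols $g$, not necessarily Hermitian,
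with $N(g)\le P$ and $\|g-f\|_\gamma<\rho$. By the last part of Lemma~\ref{lem:weak},
we can take $\rho$ so small that the node list of each $g\in U$ consists of $r+1$
points within $1/4$ of $0$, $r+1$ points within $1/4$ of $1$, and $\epsilon_P$ points
within $1/4$ of $2$. Write the first two groups as $\lambda_0,\dots,\lambda_r$ and
$1+\lambda_0',\dots,1+\lambda_r'$. Define the \emph{spread}
\[
\Delta(g)=\operatorname{diam}\{\lambda_0,\dots,\lambda_r,\lambda_0',\dots,\lambda_r'\}.
\]
Then $\Delta(f)=0$, whereas $\Delta(g)>0$ for ordinary $g\in U$.
Lemmas~\ref{lem:weak} and \ref{lem:compact}(i) show that, for $g_n,g\in U$,
\begin{equation}\label{eq:cont}
g_n\rightharpoonup g\text{ in }L^2(\gamma)\quad\Longrightarrow\quad
g_n\lu g,\quad\|g_n-g\|_\gamma\to0,\quad\Delta(g_n)\to\Delta(g).
\end{equation}

\begin{lemma}[Unavoidable high-frequency energy]\label{lem:annulus}
If $\rho$ is small enough, there is $c_0>0$ such that
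\[
\int_{1/\Delta(g)}^{2/\Delta(g)}|g|^2\,d\mu_1\ge c_0
\qquad\text{for all }g\in U\text{ with }\Delta(g)>0 .
\]
\end{lemma}

\begin{proof}
Otherwise there are $g_n\in U$ with $\|g_n-f\|_\gamma\to0$ and $h_n:=\Delta(g_n)>0$ for
which the integrals tend to zero. Then $g_n\lu f$, the node lists converge, and
$h_n\to0$. Multiplying $g_n$ by $e^{-i\lambda_{0,n}\xi}$, where $\lambda_{0,n}\to0$ is
a node of the first group, changes neither $|g_n|$ on $\R$ nor these properties.
So we may write
\[
g_n=A_n-e^{i\xi}B_n+R_n,
\]
where $A_n$ and $B_n$ have node lists of length $r+1$ in $[-h_n,h_n]$, and $R_n$ is
zero or a single ordinary block.

The characteristic polynomials of the three groups converge to pairwise coprime
limits. By B\'ezout's identity, each of the three terms is obtained from $g_n$ by a
differential operator of bounded order with convergent constant coefficients.
Hence
\[
A_n\lu(i\xi)^\sigma(i\xi+1),\qquad B_n\lu(i\xi)^\sigma(i\xi-1),\qquad
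\sup_n\sup_{\R}|R_n|<\infty .
\]

\step1{Rescaling}
Put $a_n(t)=h_n^rA_n(t/h_n)$ and $b_n(t)=h_n^rB_n(t/h_n)$. Their nodes lie in
$[-1,1]$ and together form a set of diameter one. Their $j$th derivatives at $0$
tend to $0$ for $j<r$, and to $i^rr!$ for $j=r$. By Lemma~\ref{lem:compact}, with
$r+1$ in place of $P$, we may assume $a_n\lu a$ and $b_n\lu b$. Both limits have a
zero of multiplicity exactly $r$ at the origin, so $N(a)=N(b)=r+1$ by (F3). No
node is therefore lost in the limit, and
\begin{equation}\label{eq:diam}
\text{the nodes of $a$ and $b$ together form a set of diameter one.}
\end{equation}

\step2{A limiting identity}
Put $y_n=(a_n-b_n)/h_n$. For $\xi$ in the support of $\mu_1$ with
$t=h_n\xi\in[1,2]$, \eqref{eq:phase} and $\sigma=r-1\ge1$ give, uniformly,
\[
h_n^\sigma g_n(\xi)=y_n(t)+\frac{2i}t\,b_n(t)+O(h_n).
\]
Let $\tau_n$ be the image of $h_n^{-2\sigma}\mu_1$ under $\xi\mapsto h_n\xi$, restricted
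to $[1,2]$. Before the restriction, $I_k$ contributes the mass
$h_n(h_nk)^{-2\sigma-1}$ within $O(h_n)$ of $2\pi kh_n$. By convergence of Riemann
sums, $\tau_n$ converges weakly to $(2\pi)^{2\sigma}t^{-2\sigma-1}dt$ on $[1,2]$. Our
assumption becomes
\begin{equation}\label{eq:small}
\int_1^2\Bigl|y_n(t)+\frac{2i}t\,b_n(t)\Bigr|^2d\tau_n\longrightarrow0 .
\end{equation}
In particular, $\int|y_n|^2d\tau_n$ is bounded. The symbols $y_n$ have nodes in
$[-1,1]$ and $N(y_n)\le2r+2\le P$. If $[y_n]$ were unbounded, a subsequence of
$y_n/[y_n]$ would converge to a nonzero symbol vanishing on $[1,2]$, which is
impossible. So we may assume $y_n\lu y$ for a symbol $y$. Then
$a-b=\lim h_ny_n=0$. By \eqref{eq:small} and analyticity,
\[
t\,y(t)=-2i\,b(t)\qquad(t\in\R).
\]

\step3{Counting multiplicities}
Since $a=b$, \eqref{eq:diam} shows that $b$ has at least two distinct nodes.
Multiplication by $t$ keeps the nodes of a symbol and raises the degree of each
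block by one. Hence $N(y)\le N(b)-2=r-1$. But $y$ is nonzero and has a zero of
multiplicity $r-1$ at the origin. This contradicts (F3).
\end{proof}

We fix $\rho$ and $c_0$ as in Lemma~\ref{lem:annulus}, and put
$\cS=\cS_P(\gamma+\mu_1)$. By Lemma~\ref{lem:weak}, the elements of $\cS$ are Hermitian
symbols with $N\le P$.

\begin{lemma}[Zero spread is not reached]\label{lem:missing}
Let $v\in U\cap L^2(\mu_1)$ satisfy $\Delta(v)=0$. Then $v$ is not a strong limit in
$L^2(\gamma+\mu_1)$ of ordinary symbols with $N\le P$, even with complex
coefficients. In particular, $f\notin\cS$, and $\Delta>0$ on $\cS\cap U$.
\end{lemma}

\begin{proof}
Such approximants $g_n$ would eventually lie in $U$, with $0<\Delta(g_n)\to0$ by
\eqref{eq:cont}. Strong convergence would give
$\int_{1/\Delta(g_n)}^\infty|g_n|^2d\mu_1\to0$, contrary to Lemma~\ref{lem:annulus}.
\end{proof}

\subsubsection{The kernel and the target}

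\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We construct a quadratic functional with no minimizer on $\cS$, and then write it
as a squared distance for a measure comparable to $\gamma+\mu_1$.

\step1{The cost of vanishing spread}
Choose $M$ with $M\rho^2>C_1$. For $\eta>0$ put
\[
\Phi_0(g)=M\|g-f\|_\gamma^2+\|g-f\|_{\mu_1}^2,\qquad
\ell(\eta)=\inf\{\Phi_0(g):g\in\cS\cap U,\ \Delta(g)\le\eta\}.
\]
The function $\ell$ is nonincreasing. Testing with $f_h$ as $h\to0$ and using
\eqref{eq:bounded} gives $0\le\ell\le C_1$. Let $L=\lim_{\eta\downarrow0}\ell(\eta)$, and
choose $g_n\in\cS\cap U$ with $\Delta(g_n)\to0$ and $\Phi_0(g_n)\to L$. By
Lemma~\ref{lem:weak}, a subsequence converges weakly in $L^2(\gamma+\mu_1)$ to a
Hermitian symbol $v$ with $N(v)\le P$. Since $\Phi_0(v)\le L<M\rho^2$, we have $v\in U$.
By \eqref{eq:cont}, $g_n\lu v$, $\|g_n-v\|_\gamma\to0$ and $\Delta(v)=0$.

\step2{Penalizing positive spread}
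Choose $\eta_0>0$ with $\int_{1/\eta_0}^\infty|v|^2d\mu_1\le c_0/4$. By
Lemma~\ref{lem:annulus} and the triangle inequality,
\begin{equation}\label{eq:quarter}
\int_{1/\Delta(g)}^{2/\Delta(g)}|g-v|^2\,d\mu_1\ge\frac{c_0}4
\qquad(g\in U,\ 0<\Delta(g)\le\eta_0).
\end{equation}
By \eqref{eq:cont}, there is $c_1>0$ such that $\|g-v\|_\gamma\ge c_1$ for all $g\in U$
with $\Delta(g)>\eta_0$. Choose $M'$ with $M'c_1^2>L$. For $\xi\ne0$ set
\[
\varphi(\xi)=\frac4{c_0}\bigl(L-\ell(2/|\xi|)\bigr)+\frac1{1+|\xi|}.
\]
This function is measurable, even, positive and bounded, and it tends to zero at
infinity. Define
\[
\Phi(g)=\Phi_0(g)+M'\|g-v\|_\gamma^2+\int\varphi\,|g-v|^2\,d\mu_1 .
\]
The differences $g_n-v$ are bounded in $L^2(\mu_1)$ and tend to zero locally
uniformly. As $\varphi$ vanishes at infinity, $\Phi(g_n)\to L$.

We claim that $\Phi(g)>L$ for every $g\in\cS$. If $g\notin U$, then
$\Phi_0(g)\ge M\rho^2>L$. If $g\in U$ and $\Delta(g)>\eta_0$, then
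$\Phi(g)\ge M'c_1^2>L$. By Lemma~\ref{lem:missing}, the only remaining case is
$g\in U$ with $0<h:=\Delta(g)\le\eta_0$. For $\xi\in[1/h,2/h]$ we have
$\ell(2/\xi)\le\ell(h)$. Hence \eqref{eq:quarter} gives
\[
\Phi(g)\ge\ell(h)+\frac{c_0}4\Bigl[\frac4{c_0}\bigl(L-\ell(h)\bigr)
+\frac1{1+2/h}\Bigr]>L .
\]
Thus $\inf_{\cS}\Phi=L$, and the infimum is not attained.

\step3{Realization on the line}
Let $\mu=(M+M')\gamma+(1+\varphi)\mu_1$, and let $w$ be its density, which is even and
positive. Since $\mu$ is comparable to $\gamma+\mu_1$, we have $\cS_P(\mu)=\cS$. Define
$K$ by $\widehat K=(w/\omega)^{1/2}$. Then $K$ is real and even, its spectral
measure is $\mu$, and (i) holds. Moreover,
\[
0<\widehat K\le C\Bigl(e^{-\xi^2/2}
+\sum_k\delta_k^{-1/2}(\mathbf 1_{I_k}+\mathbf 1_{-I_k})\Bigr).
\]
Since $\delta_k=e^{-k^2}$, the function $e^{c|\xi|}\widehat K$ is integrable for every
$c$, so $K$ is real-analytic.

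By \eqref{eq:bounded}, the $f_h$ are bounded in $L^2(\mu)$. They converge pointwise
to $f$, and hence weakly. Since $f\notin\cS$, this proves (ii).

Let $\vartheta$ be the density of $M\gamma+\mu_1$ with respect to $\mu$. It is even and
takes values in $[0,1]$. The function $F=\vartheta f+(1-\vartheta)v$ is Hermitian and
belongs to $L^2(\mu)$. Completing the square pointwise gives
\[
\Phi(g)=\|g-F\|_\mu^2+\int\vartheta(1-\vartheta)|f-v|^2\,d\mu .
\]
Define $u^\ast\in H$ by $\widehat{u^\ast}=F\widehat K$. For
$\widehat u=g\widehat K$, the quantity $\Phi(g)-2J(u)$ is independent of $g$. So
(iii) follows from Step~2.

\step4{Higher dimensions}
For $d\ge2$ write $\xi=(\xi_1,\xi')$, and take
$\widehat K(\xi)=\bigl(w(\xi_1)e^{-|\xi'|^2}/\omega(\xi)\bigr)^{1/2}$. The spectral
measure is the product of $\mu$ and a Gaussian measure. Analyticity and (i) follow
as before, and $f_h(\xi_1)\rightharpoonup f(\xi_1)$. Suppose that ordinary symbols
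$G_n$ on $\R^d$ with $N(G_n)\le P$ converged strongly to $f(\xi_1)$. By Fubini's
theorem, along a subsequence we would have $G_n(\cdot,\xi')\to f$ in $L^2(\mu)$ for
almost every $\xi'$. Each $G_n(\cdot,\xi')$ is an ordinary symbol on $\R$ with
complex coefficients and $N\le P$. This contradicts Lemma~\ref{lem:missing}, and
(ii) follows.
\end{proof}

\end{document}
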